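# Contrastive Analysis without a Background: Identifying Independent Additive Factors by Cross-Dataset Cycle Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive Analysis separates what datasets share from what is specific to some of them. Soumm et al. proved that an additive separation is identifiable when one dataset is a pure background, and left open the case where both datasets carry salient factors. We solve this problem for any number of unpaired datasets. The factors must be independent, and those occurring in any two datasets must be recoverable from their sum. The data must satisfy a Fourier condition that holds for all bounded laws. A separator that meets the usual constraints and is cycle consistent *across* datasets then recovers, up to a constant, the factor shared by each subset of the datasets. Thus $m$ datasets identify up to $2^m-1$ factors, with no smoothness or rank condition. For two datasets, the learned common code is the greatest common convolution factor of their laws. Identifiability up to reparametrization extends to other commutative composition rules under a cancellation condition. For bounded factors and separators of bounded Barron norm, a population loss $\delta$ gives squared error $O(\delta\sqrt{\log(1/\delta)})$, with no explicit dependence on the dimension.

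## 1 Introduction

Comparing populations is a basic way to discover structure in data. **Contrastive Analysis (CA)** [1, 2] formalizes the comparison with a *background* dataset, generated by a common factor $C$, and a *target* dataset, which also contains a salient factor $S$. The only supervision is the dataset that each sample belongs to.

Diff-CA [3] works in a feature space where $Z=C+S$. Its identifiability theorem shows that reconstruction, independence and *pinning* (a zero salient code on the background) recover both factors. The proof starts by reading the law of $C$ off the background.

Many comparisons have no background: two diseases, two treatments, or faces with glasses against faces with hats. One then observes unpaired samples of
$$Z_1=C_1+S_1,\qquad Z_2=C_2+S_2,\qquad C_1\overset{\text{Law}}{=}C_2,$$
and never sees the common factor alone. The authors of [3] name this setting, together with non-additive factorizations, as future work.

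The constraints of [3] no longer suffice here, since a separator may declare everything salient. Making the common code maximal does not suffice either, since two laws can have several maximal common factors (Prop. 1).

**We show that one further constraint restores identifiability.** Paste the salient code of a sample from one dataset onto a sample from the other, and require the separator to return all three codes. This applies the cycle loss of [3] to a combination that occurs in neither dataset.

The constraint works because a face with both glasses and a hat can be built in two ways: by adding a hat to a face with glasses, or glasses to a face with a hat. We prove that the two constructions have the same law *jointly with the unobserved true common factor*. In the second construction, the glasses code comes from another sample, so it is independent of that factor. It must therefore be independent of it in the first.

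Our contributions are the following.

- **Identifiability without a background.** For independent additive factors that can be recovered from cross-dataset sums, the factor shared by each subset of the datasets is identified up to a constant (Thm. 1).
- **A greatest common factor.** For two datasets, a separator satisfying the constraints finds a common code that contains every common independent summand, recoverable or not (Thm. 2).
- **Other factorizations.** Uniqueness up to reparametrization holds for any commutative composition rule under which the data laws can be cancelled (Thm. 3).
- **Stability.** For bounded factors and separators of bounded Barron norm, the squared error is nearly linear in the loss (Thm. 4).

## 2 Related Works

**Contrastive analysis.** Recent methods split the latents of a strong generator and enforce swap consistency [3, 4]. He and Gori [5] give a method for salient factors in both datasets, but we know of no identifiability theorem for it. Lopez et al. [6] study identifiability in the background–target setting with piecewise affine decoders. Theorem 1 of [3] is the closest earlier result and is a special case of ours. We reuse its central observation: the laws of two independent summands determine how each relates to their sum.

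**Shared and private factors.** Guarantees for unpaired domains rely on linear mixing [7], variability conditions [8], conditions on the generator's derivatives [9], or anchor features [10]. Additive decoders are identifiable without labels or independence, under a rank condition on their first and second derivatives [11]. We use labels and independence, but allow measurable separators and discrete, linear or Gaussian factors. Identifying intersections of latent blocks is known for *paired* views [12], and logarithmically many environments appear in intervention design [13].

**Factorization of laws.** Convolution does not have unique factorization [14]. Convolving each observation with the other's private factor is the cross-relation method of blind channel identification [15], which needs coprime transfer functions. Our hypothesis does not imply coprimality. For instance, $\{0,1\}+\{0,3\}$ is a direct sum, although $1+q$ divides $1+q^3$.

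## 3 Theoretical Analysis of CA without a Background

We observe $m\ge2$ laws $P_1,\dots,P_m$ on $\mathbb R^d$. A *pattern* is a nonempty set $T\subseteq\{1,\dots,m\}$, listing the datasets in which a factor occurs. A sample of dataset $j$ is
$$Z_j=\sum_{T\ni j}A_T^j ,\tag{1}$$
where the summands are independent and the law $\alpha_T$ of $A_T^j$ does not depend on $j$. Samples from different datasets are independent. We call $(\alpha_T)$ a *decomposition* of $(P_j)$. Unused patterns have $\alpha_T=\delta_0$. For $m=2$ we write $C_j=A^j_{\{1,2\}}$ and $S_j=A^j_{\{j\}}$.

We use one analytic condition on the data.

**(F)** The characteristic function of each $P_j$ is nonzero on a dense set.

It holds if $\mathbb E e^{a|Z_j|}<\infty$ for some $a>0$, since the characteristic function is then real analytic. In particular it covers the bounded features of [3].

### 3.1 Additive Structure and Identifiability

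**Composable factors.** A finite family of laws is *decodable* if independent variables with these laws are almost surely Borel functions of their sum. A decomposition is *composable* if, for all $j\ne k$, the family $\{\alpha_T:T\cap\{j,k\}\neq\emptyset\}$ is decodable.

This extends the direct-sum assumption of [3], and it does not require linearly independent subspaces. It is also typical in the following sense. If a law on $\mathbb R^n$ is carried by a Borel set of Hausdorff dimension less than $d$, then almost every linear map $\mathbb R^n\to\mathbb R^d$ is injective on a Borel set of full measure [16]. So factors of the form $M_TY_T$ are composable for almost all matrices $M_T$, provided the $Y_T$ occurring in any two datasets are jointly carried by such a set.

**Learned codes.** A *separator* is a family of Borel maps $E_T:\mathbb R^d\to\mathbb R^d$, with codes $\hat A_T^j=E_T(Z_j)$. For $j\ne k$, define
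$$W_{jk}=Z_j+\sum_{T\ni k,\ T\not\ni j}\hat A_T^k .\tag{2}$$
This pastes onto $Z_j$ those codes of $Z_k$ that dataset $j$ lacks.

> **Theorem 1 (Identifiability without a background).** Assume (F) and that the true decomposition is composable. Let a separator satisfy the following conditions for all $j\neq k$, with equalities holding almost surely.
>
> 1. **Reconstruction:** $\sum_T\hat A_T^j=Z_j$.
> 2. **Pinning:** $\hat A_T^j=0$ when $j\notin T$.
> 3. **Independence:** the codes $(\hat A_T^j)_{T\ni j}$ are independent, and the law of $\hat A_T^j$ is the same for all $j\in T$.
> 4. **Cross-dataset cycle consistency:** $E_T(W_{jk})=\hat A_T^j$ if $j\in T$, and $E_T(W_{jk})=\hat A_T^k$ if $k\in T$ and $j\notin T$.
>
> Then there are constant vectors $v_T$, with $\sum_{T\ni j}v_T=0$ for every $j$, such that
> $$\hat A_T^j=A_T^j+v_T\quad\text{almost surely, for all } j\in T .$$

The proof is in App. A.2. It also allows the separator to be told which dataset, or pair of datasets, its input comes from. The constants cancel whenever a factor is swapped between two samples that contain it.

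The theorem has three immediate consequences.

- **The patterns are identified.** A code is nonconstant exactly when the corresponding true factor is. The set of patterns in use need not be known.
- **Logarithmically many datasets suffice.** If $N\ge2$ factors are given distinct patterns, then $\lceil\log_2(N+1)\rceil$ datasets identify them all. With fewer datasets, two factors share a pattern and can be unidentifiable (Prop. 1c).
- **The background case is recovered.** Take $m=2$ with no factor or code of pattern $\{1\}$. The codes making up $W_{12}$ then have the same joint law as those of $Z_2$, so condition 4 is automatic. All the constants vanish, which gives Theorem 1 of [3].

### 3.2 The Greatest Common Factor

Composability is a property of unobserved factors, whereas conditions 1–4 concern only the separator and the data. The next result describes what these conditions guarantee without composability.

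> **Theorem 2 (Greatest common factor).** Let $m=2$, assume (F), and let a separator with codes $(\hat C_j,\hat S_j)$ satisfy conditions 1–4. Consider any representation $Z_j=C_j+S_j$ in which $C_j$ is independent of $S_j$ and $C_1,C_2$ have the same law. Then
> $$\hat C_j=C_j+G_j,\qquad S_j=\hat S_j+G_j,$$
> where $C_j,G_j,\hat S_j$ are mutually independent and $G_1,G_2$ have the same law.

The proof is in App. A.3. Every common convolution factor of $P_1$ and $P_2$ therefore divides the law of $\hat C_j$. The learned common code can exceed the true one only by an independent summand that both "salient" factors share. If they share no nonconstant summand, the true factors are recovered up to a constant.

### 3.3 Other Composition Rules

Replace $\mathbb R^d$ by a standard Borel space with a Borel, commutative and associative operation that has a neutral element. We still write $+$ and $0$, and we write $*$ for the induced operation on laws. Decompositions and composability are defined as before.

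A law $P$ is *cancellable* if $P*\rho=P*\rho'$ implies $\rho=\rho'$ for all laws $\rho,\rho'$. In $\mathbb R^d$, condition (F) implies this. Another example is max-pooling, the coordinatewise maximum on $[0,\infty)^d$. Distribution functions multiply under this rule, so $P$ is cancellable if its distribution function is positive on $(0,\infty)^d$.

> **Theorem 3 (General composition).** Suppose each $P_j$ is cancellable. Take two composable decompositions, and let $A_T^j$ and $\hat A_T^j$ be their factors, decoded from the same sample $Z_j$. Then there are Borel maps $h_T,h_T'$, not depending on $j$, such that
> $$\hat A_T^j=h_T(A_T^j),\qquad A_T^j=h_T'(\hat A_T^j)\qquad\text{almost surely, for all } j\in T.$$

The proof is in App. A.2.

### 3.4 Role of the Assumptions

> **Proposition 1 (Limits).**
>
> (a) Two finitely supported laws can have two maximal common factors that are not translates of each other, each decodable within both datasets.
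>
> (b) Two Gaussian laws can have two decompositions, not related by translations, in each of which any *two* of the three factors are decodable.
>
> (c) Two factors with the same pattern need not be identifiable, even if they are decodable.
>
> (d) Theorem 3 fails without cancellability.

Part (b) shows that the three factors must in general be decoded together. For salient factors with finitely many values, less is needed. The common factor can then be arbitrary, and may include unknown noise.

> **Proposition 2 (Finitely many salient values).** Let $m=2$ and assume (F). Take two decompositions, in each of which the two salient laws have finite support and form a decodable pair. Then the corresponding laws agree up to translations.

Both proofs are in App. A.4.

## 4 From Exact Constraints to Training Losses

Training meets the constraints only approximately. We return to $\mathbb R^d$ and assume that the factors and codes are bounded. After rescaling,
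$$|A_T^j|\le r_T,\qquad|\hat A_T^j|\le r_T\quad(j\in T),\qquad\sum_Tr_T\le1 .\tag{3}$$
Let $N$ be the number of patterns with $r_T>0$.

A separator has *loss at most* $\delta$ if there are laws $\hat\alpha_T$, carried by the centered balls of radii $r_T$, for which the following hold.

**Reconstruction and pinning.** For each $j$, $\ \mathbb E\,|Z_j-\sum_{T\ni j}\hat A_T^j|\le\delta$.

**Independence.** For each $j$, the law of $(\hat A_T^j)_{T\ni j}$ is within $\delta$ of $\bigotimes_{T\ni j}\hat\alpha_T$ in the Wasserstein distance $\mathcal W_1$, with cost $\sum_T|a_T-a_T'|$.

**Cycle consistency.** In each equality of condition 4, the expected distance between the two sides is at most $\delta$.

A map $u:\mathbb R^d\to\mathbb R^d$ has *Barron norm* at most $B$ if
$$u(z)=\int e^{i\langle\xi,z\rangle}\nu(d\xi),\qquad\int(1+|\xi|)\,|\nu|(d\xi)\le B,$$
for some $\mathbb C^d$-valued measure $\nu$. This is a standard measure of complexity for two-layer networks [17], and such a map is $B$-Lipschitz. Put $\omega(\delta)=\delta\sqrt{\log(e/\delta)}$.

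> **Theorem 4 (Stability).** Assume (3) and that the true decomposition is composable. Let a separator have loss at most $\delta\in(0,1]$. Suppose that each $E_T$, and each map decoding a true factor in the definition of composability, is uniformly within $\eta$ on the unit ball of a map with Barron norm at most $B$. Then there are vectors $v_T$ such that
> $$\mathbb E\,|\hat A_T^j-A_T^j-v_T|^2\le KN\big(\eta+(1+B)\,\omega(\delta)\big)\qquad(j\in T),$$
> where $K$ is an absolute constant. If these maps are instead $L$-Lipschitz, the left side is at most $K_{d,L}\,N\,\omega(\delta)^{2/(d+2)}$.

The proof is in App. A.5. In the first bound, the dimension enters only through $B$ and $\eta$. The power of $\delta$ in that bound cannot be improved: ignoring a factor that takes a fixed nonzero value with probability $\delta$, and is zero otherwise, gives loss and squared error both of order $\delta$.

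## 5 Conclusion and Future Work

For independent, composable additive factors satisfying (F), cycle consistency across datasets can replace the background. It identifies the factor shared by each subset of the datasets, and it does so stably under boundedness and regularity assumptions.

These results concern population constraints in a given feature space. They do not show that a particular encoder is additive, or that training reaches a small loss. Finite-sample rates and dependent factors remain open. We also do not know whether Proposition 2 extends to all bounded salient factors.

## References

[1] A. Abid, M. Zhang, V. Bagaria, J. Zou. Exploring patterns enriched in a dataset with contrastive principal component analysis. *Nature Communications*, 2018.

[2] A. Abid, J. Zou. Contrastive variational autoencoder enhances salient features. arXiv:1902.04601.

[3] M. Soumm, A. Fournier Montgieux, Y. He, P. Gori, A. Newson. Diff-CA: Separating common and salient factors with diffusion models. arXiv:2606.06120.

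[4] S. Liang et al. SAGE: Salient factor discovery and generation with visual foundation representations. arXiv:2609.39635.

[5] Y. He, P. Gori. Counterfactual contrastive analysis. arXiv:2608.19032.

[6] R. Lopez et al. Toward the identifiability of comparative deep generative models. *CLeaR*, 2024.

[7] N. Sturma, C. Squires, M. Drton, C. Uhler. Unpaired multi-domain causal representation learning. *NeurIPS*, 2023.

[8] S. Shrestha, X. Fu. Content-style learning from unaligned domains: Identifiability under unknown latent dimensions. arXiv:2411.03755.

[9] S. Timilsina, H.-S. Nguyen, S. Shrestha, X. Fu. Content-style identification via differential independence. arXiv:2605.17827.

[10] G. Moran, A. Krishnan. Nonlinear multi-study sparse factor analysis. arXiv:2601.18128.

[11] S. Lachapelle, D. Mahajan, I. Mitliagkas, S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*, 2023.

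[12] D. Yao et al. Multi-view causal representation learning with partial observability. *ICLR*, 2024.

[13] P. Lippe et al. Intervention design for causal representation learning. *UAI Workshop on Causal Representation Learning*, 2022.

[14] Yu. Linnik, I. Ostrovskii. *Decomposition of Random Variables and Vectors*. AMS, 1977.

[15] G. Xu, H. Liu, L. Tong, T. Kailath. A least-squares approach to blind channel identification. *IEEE Trans. Signal Processing*, 1995.

[16] K. Barański, Y. Gutman, A. Śpiewak. A probabilistic Takens theorem. *Nonlinearity*, 2020.

[17] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Information Theory*, 1993.

[18] F. Trèves. Relations de domination entre opérateurs différentiels. *Acta Mathematica*, 1959.

[19] B. Reznick. An inequality for products of polynomials. *Proc. AMS*, 1993.

[20] J. Chen, Y. Wu. Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

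## Appendix A: Theory

Below, "a function of" means almost surely equal to a Borel function of, and $\perp$ denotes independence. We use three elementary facts.

**(E1)** If $X=f(Y,V)$ and $V\perp(X,Y)$, then $X$ is a function of $Y$. Indeed, Fubini's theorem gives a value $v$ with $X=f(Y,v)$ almost surely.

**(E2)** A subfamily of a decodable family is decodable. By Fubini's theorem, one can add a suitable fixed value of the omitted variables and then decode.

**(E3)** Let $(Y_i)$ be a finite independent family. A variable that is a function of $(Y_i)_{i\in I}$ and also of $(Y_i)_{i\in I'}$ is a function of $(Y_i)_{i\in I\cap I'}$. This holds because conditioning successively on the two subfamilies amounts to conditioning on their intersection.

### A.1 Comparing the Two Constructions

We work with any composition rule as in Sec. 3.3. Let $(C_j,S_j,\hat C_j,\hat S_j)$, for $j=1,2$, be two independent quadruples satisfying the following hypotheses.

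- **H1 (Same sum):** $C_j+S_j=\hat C_j+\hat S_j$.
- **H2 (True factors):** $C_j\perp S_j$, and $C_1,C_2$ have the same cancellable law $\gamma$.
- **H3 (Codes):** $\hat C_j\perp\hat S_j$, and $\hat C_1,\hat C_2$ have the same law.
- **H4 (Decodability):** the laws of $\hat C_1,\hat S_1,\hat S_2$ are decodable, by maps $e_0,e_1,e_2$.

Any convolution factor of a cancellable law is cancellable: convolve the equation $\gamma*\rho=\gamma*\rho'$ with the complementary factor.

> **Lemma 1.** Under H1–H4:
>
> (i) $(C_1,\hat C_1)$ and $(C_2,\hat C_2)$ have the same law;
>
> (ii) $\hat S_j\perp(C_j,\hat C_j)$;
>
> (iii) $\hat S_j$ is a function of $S_j$.

*Proof.*

**Step 1: Equality of joint laws.** Put $R_1=S_1+\hat S_2$ and $R_2=S_2+\hat S_1$. By H1,
$$C_1+R_1=\hat C_1+\hat S_1+\hat S_2,\qquad C_2+R_2=\hat C_2+\hat S_1+\hat S_2 .$$
By H3, each right side is a sum of three independent variables, and the two triples have the same law. Since $C_j\perp R_j$, we obtain
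$$\gamma*\mathrm{Law}(R_1)=\gamma*\mathrm{Law}(R_2).$$
Cancelling $\gamma$ shows that $R_1$ and $R_2$ have the same law. Hence so do $(C_1,R_1)$ and $(C_2,R_2)$.

Apply the map $(c,r)\mapsto(c,r,e_0(c+r),e_1(c+r))$ to both pairs. By H4,
$$(C_1,R_1,\hat C_1,\hat S_1)\overset{\text{Law}}{=}(C_2,R_2,\hat C_2,\hat S_1).\tag{4}$$
This proves (i).

**Step 2: Transfer of independence.** On the right of (4), $\hat S_1\perp(C_2,\hat C_2)$, because these variables belong to different quadruples. The same independence holds on the left, which is (ii) for $j=1$.

Also on the right, $C_2\perp(R_2,\hat S_1)$, because $(R_2,\hat S_1)$ is a function of $(S_2,\hat S_1)$. Therefore $C_1\perp(R_1,\hat S_1)$. Since $\hat S_1=e_1(C_1+R_1)$, (E1) shows that $\hat S_1$ is a function of $R_1=S_1+\hat S_2$. Finally $\hat S_2\perp(S_1,\hat S_1)$, so a second use of (E1) gives (iii) for $j=1$.

The case $j=2$ is symmetric. ∎

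### A.2 Proofs of Theorems 3 and 1

*Proof of Theorem 3.* By (E2), the factors of either decomposition in dataset $j$ can be decoded from $Z_j$.

**Step 1: One pair of datasets.** Fix $j\ne k$ and group the factors as
$$C_j=\sum_{T\ni j,k}A_T^j,\qquad S_j=\sum_{T\ni j,\ T\not\ni k}A_T^j .$$
Define $C_k$, $S_k$ and the hatted variables in the same way. Both decompositions are composable, so Lemma 1 applies as stated, and also with the hatted and unhatted variables exchanged.

By (iii), $S_j$ and $\hat S_j$ are functions of each other. Next, $C_j$ is a function of $Z_j=\hat C_j+\hat S_j$. By (ii) and (E1), it is a function of $\hat C_j$ alone. Symmetrically, $\hat C_j$ is a function of $C_j$.

By (E2), each grouped sum determines its summands. So a factor $A_T^j$ with $k\in T$ is a function of the codes $\hat A_U^j$ with $k\in U$. Likewise, a factor with $k\notin T$ is a function of the codes with $k\notin U$.

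**Step 2: Intersection over datasets.** Fix $T\ni j$. For $k\ne j$, let
$$I_k=\{U\ni j:\ k\in U\iff k\in T\}.$$
By Step 1, $A_T^j$ is a function of $(\hat A_U^j)_{U\in I_k}$ for every $k\neq j$. Since $\bigcap_{k\ne j}I_k=\{T\}$, (E3) shows that it is a function of $\hat A_T^j$. The converse follows by symmetry.

**Step 3: The maps do not depend on the dataset.** Let $j,k\in T$ be distinct. By (E2), a single map reads $A_T^j$ from $C_j$ and $A_T^k$ from $C_k$. The same holds for the hatted variables. By Lemma 1(i), the pairs $(A_T^j,\hat A_T^j)$ and $(A_T^k,\hat A_T^k)$ therefore have the same law. Maps $h_T,h_T'$ that work for $j$ also work for $k$. ∎

*Proof of Theorem 1.* Conditions 1–3 say that the laws of the codes form a decomposition. By (2), $W_{jk}$ is a sum of independent codes, one for each pattern meeting $\{j,k\}$. Condition 4 therefore makes this decomposition composable.

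Under (F), each $P_j$ is cancellable: divide by its characteristic function on a dense set, and extend by continuity. Theorem 3 now gives $\hat A_T^j=h_T(A_T^j)$.

For fixed $j$, the differences $h_T(A_T^j)-A_T^j$ are independent and sum to zero. The product of their characteristic functions is identically one. Each therefore has modulus one everywhere, so each difference is a constant $v_T$. This constant does not depend on $j$, because $h_T$ and $\alpha_T$ do not. ∎

### A.3 Proof of Theorem 2

Take the variables of the two datasets to be independent of each other. As in the proof of Theorem 1, conditions 1–4 give H1, H3 and H4, and (F) gives the cancellability in H2.

Put $G_j=\hat C_j-C_j$, so that $S_j=\hat S_j+G_j$. By Lemma 1, the law of $G_j$ does not depend on $j$, and $\hat S_j\perp(C_j,G_j)$.

It remains to prove that $C_j\perp G_j$. Write $\phi$ for characteristic functions. Since $C_j\perp S_j$,
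$$\phi_{(C_j,G_j)}(u,t)\,\phi_{\hat S_j}(t)=\phi_{(C_j,S_j)}(u,t)=\phi_{C_j}(u)\,\phi_{G_j}(t)\,\phi_{\hat S_j}(t).$$
By (F), $\phi_{\hat S_j}$ is nonzero on a dense set. Dividing by it and using continuity finishes the proof. ∎

### A.4 Proofs of Propositions 1 and 2

*Proof of Proposition 1.*

(a) Let $P_1$ be uniform on $\{0,\dots,5\}$ and $P_2$ uniform on $\{0,1,3,4\}$. Up to normalization, their generating polynomials are
$$(1+q)(1+q^2+q^4)=(1+q^3)(1+q+q^2)\qquad\text{and}\qquad(1+q)(1+q^3).$$
The first identity is classical. Each displayed product represents a direct sum of sets. So the uniform laws on $\{0,1\}$ and on $\{0,3\}$ are common factors, decodable within each dataset.

After translation, any common factor has a generating polynomial with nonnegative coefficients that divides the polynomial gcd $1+q^3=(1+q)(1-q+q^2)$. The only possibilities are $1$, $1+q$ and $1+q^3$. Since $1-q+q^2$ has a negative coefficient, neither of the last two laws is a convolution factor of the other. Both are maximal.

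(b) Let $C,S_1,S_2$ be independent standard Gaussian multiples of the vectors $(1,1)$, $(2,-\tfrac12)$ and $(\tfrac12,-2)$. Any two of these vectors are linearly independent, so any two factors are decodable. The data covariances are $\operatorname{diag}(5,\tfrac54)$ and $\operatorname{diag}(\tfrac54,5)$. Reflecting the second coordinate preserves both data laws, and it moves the common factor to the line spanned by $(1,-1)$.

(c) The uniform law on $\{0,\dots,5\}$ has the two decodable splittings shown in (a). Assigning the same pattern to both parts gives the same datasets for either splitting.

(d) On $(\mathbb Z/2)^2$, let $P_1$ be uniform on $\mathbb Z/2\times\{0\}$, and let $P_2$ be uniform on the whole group. Take the common law to be $P_1$ and let $S_1=0$. Let $S_2$ be uniform on either $\{(0,0),(0,1)\}$ or $\{(0,0),(1,1)\}$. Both decompositions are composable. The common factors they assign to $Z_2=(x,y)$ are $(x,0)$ and $(x+y,0)$, which are independent and nonconstant. ∎

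*Proof of Proposition 2.* Write the decompositions as $(\gamma,\alpha_1,\alpha_2)$ and $(\hat\gamma,\hat\alpha_1,\hat\alpha_2)$. Both $\gamma*\alpha_1*\hat\alpha_2$ and $\gamma*\hat\alpha_1*\alpha_2$ equal $\hat\gamma*\hat\alpha_1*\hat\alpha_2$. Cancelling $\gamma$ gives $\alpha_1*\hat\alpha_2=\hat\alpha_1*\alpha_2$.

We can therefore construct a quadruple $Q=(S_1,S_2,\hat S_1,\hat S_2)$, with these marginal laws, such that
$$S_1\perp\hat S_2,\qquad\hat S_1\perp S_2,\qquad S_1+\hat S_2=\hat S_1+S_2 .$$
On a product of two sets, addition is injective if and only if subtraction is. Since $S_1-S_2=\hat S_1-\hat S_2$, each of the pairs $(S_1,S_2)$ and $(\hat S_1,\hat S_2)$ determines $Q$. In terms of Shannon entropy,
$$H(S_1)+H(\hat S_2)+H(\hat S_1)+H(S_2)\le2H(Q)=H(S_1,S_2)+H(\hat S_1,\hat S_2).$$
Subadditivity gives the reverse inequality. Equality then forces $S_1\perp S_2$ and $\hat S_1\perp\hat S_2$.

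The covariance matrix of $G=S_1-\hat S_1=S_2-\hat S_2$ is thus $\operatorname{Cov}(S_1-\hat S_1,\,S_2-\hat S_2)=0$. So $G$ is constant, and the salient laws agree up to translation. Cancelling $\alpha_1$ in $P_1$ gives the same conclusion for the common laws. ∎

### A.5 Proof of Theorem 4

Throughout, $K$ denotes an absolute constant that may change from line to line.

The cancellation in Lemma 1 is a deconvolution, which can be very unstable. For Theorem 4 we only need correlations between the cancelled factor and functions of the *whole sum*, and the next lemma shows that these are stable. Its positivity step adapts the identities of Trèves [18] and Reznick [19] from polynomials to measures. A similar truncation of degrees is used for Gaussian noise in [20].

> **Lemma 2.** Let $C$ be independent of $R$ and of $R'$. Suppose that $C$, $R$, $R'$, $C+R$ and $C+R'$ all lie in the unit ball, and that $\mathcal W_1(C+R,C+R')\le6\delta$ with $\delta\in(0,1]$. If $u$ has Barron norm at most $B$, then
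> $$\big|\mathbb E\langle C,u(C+R)\rangle-\mathbb E\langle C,u(C+R')\rangle\big|\le KB\,\omega(\delta).$$

*Proof.* Fix $\xi\in\mathbb R^d$ and define complex measures
$$f(ds)=e^{i\langle\xi,s\rangle}\big(\mathrm{Law}(R)-\mathrm{Law}(R')\big)(ds),\qquad g(dc)=e^{i\langle\xi,c\rangle}\,\mathrm{Law}(C)(dc).$$
By the integral representation of $u$, it suffices to prove
$$\Big|\int f(ds)\Big|\;\Big|\int c\,g(dc)\Big|\le K(1+|\xi|)\,\omega(\delta).\tag{5}$$
Consider the entire function
$$\Gamma(t)=\int e^{\langle s,s'\rangle+\langle s,c'\rangle+\langle s',c\rangle+t\langle c,c'\rangle}\,f(ds)\,g(dc)\,\bar f(ds')\,\bar g(dc')=\sum_{n\ge0}a_nt^n .$$

**Step 1: The coefficients are nonnegative.** Set $\tau(ds,dc')=e^{\langle s,c'\rangle}f(ds)\,\bar g(dc')$. Then
$$n!\,a_n=\int e^{\langle s,s'\rangle}\langle c',c\rangle^n\;\tau(ds,dc')\,\bar\tau(ds',dc).$$
The integrand is a positive semidefinite kernel in the pairs $(s,c')$ and $(s',c)$. Hence $a_n\ge0$. Boundedness also gives $\Gamma(2)\le4e^5$.

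**Step 2: The value at $t=1$.** At $t=1$, the exponent equals $\langle s+c,s'+c'\rangle$. Let $\psi$ be a Hilbert space feature map with $\langle\psi(z),\psi(z')\rangle=e^{\langle z,z'\rangle}$, and let $\Psi(z)=e^{i\langle\xi,z\rangle}\psi(z)$. Then
$$\Gamma(1)=\big\|\mathbb E\Psi(C+R)-\mathbb E\Psi(C+R')\big\|^2 .$$
On the unit ball, $\|\psi(z)\|^2\le e$ and
$$\|\partial_v\psi(z)\|^2=\big(|v|^2+\langle z,v\rangle^2\big)e^{|z|^2}\le2e|v|^2 .$$
So $\Psi$ is $3(1+|\xi|)$-Lipschitz there, and $\Gamma(1)\le K(1+|\xi|)^2\delta^2$.

**Step 3: The derivative at $t=1$.** The integrand of $\Gamma'(1)$ is
$$\sum_{n\ge0}\frac{\langle c,c'\rangle\,\langle s+c,s'+c'\rangle^n}{n!}.$$
Each term is a positive semidefinite kernel in the pairs $(s,c)$ and $(s',c')$. Keeping only $n=0$ shows that the square of the left side of (5) is at most $\Gamma'(1)$.

For integers $n\ge J\ge1$, we have $n\le J2^{n-J}$. By Step 1,
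$$\Gamma'(1)=\sum_n na_n\le J\,\Gamma(1)+J\,2^{-J}\,\Gamma(2).$$
Taking $J=1+\lceil2\log_2(1/\delta)\rceil$ and using Step 2 proves (5). ∎

*Proof of Theorem 4.* Write
$$\Delta=\eta+(1+B)\,\omega(\delta),\qquad\operatorname{cov}(X,Y)=\mathbb E\langle X-\mathbb EX,\,Y-\mathbb EY\rangle,\qquad\operatorname{var}X=\operatorname{cov}(X,X).$$
If $|Y|\le1$, changing $X$ by $\varepsilon$ in $L^1$ changes $\operatorname{cov}(X,Y)$ by at most $2\varepsilon$.

Using the independence loss, enlarge the probability space of each dataset $j$ to carry independent variables $\tilde A_T^j\sim\hat\alpha_T$, for $T\ni j$, such that
$$\sum_{T\ni j}\mathbb E|\tilde A_T^j-\hat A_T^j|\le\delta,\qquad\text{and hence}\qquad\mathbb E\Big|Z_j-\sum_{T\ni j}\tilde A_T^j\Big|\le2\delta .\tag{6}$$
Different datasets remain independent. In Steps 1 and 2, fix patterns $T,U$ containing $j$ and an index $k\in T\setminus U$.

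**Step 1: A true factor against another code.** By (6), $W_{jk}$ is within $3\delta$ in $L^1$ of a sum of independent variables with laws $\hat\alpha_V$, over all $V$ meeting $\{j,k\}$. The same holds for $W_{kj}$. Hence $\mathcal W_1(W_{jk},W_{kj})\le6\delta$.

The variable $W_{jk}$ is $A_T^j$ plus an independent remainder. Likewise, $W_{kj}$ is $A_T^k$ plus an independent remainder, and $A_T^k$ has the same law as $A_T^j$. By (3), all these variables lie in the unit ball. Applying Lemma 2 to the approximant of $E_U$ gives
$$\big|\mathbb E\langle A_T^j,E_U(W_{jk})\rangle-\mathbb E\langle A_T^k,E_U(W_{kj})\rangle\big|\le K\Delta .$$
By the cycle loss, both $E_U(W_{jk})$ and $E_U(W_{kj})$ are within $\delta$ of $\hat A_U^j$ in $L^1$. Since $A_T^k\perp\hat A_U^j$, we conclude that
$$|\operatorname{cov}(A_T^j,\hat A_U^j)|\le K\Delta .$$

**Step 2: A code against another true factor.** Define
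$$X_{jk}=Z_j+\sum_{V\ni k,\ V\not\ni j}A_V^k ,$$
and let $\tilde X_{jk}$ be the same sum with $Z_j$ replaced by $\sum_{V\ni j}\tilde A_V^j$. Define $X_{kj}$ and $\tilde X_{kj}$ symmetrically.

The variables $X_{jk}$ and $X_{kj}$ have the same law, so (6) gives $\mathcal W_1(\tilde X_{jk},\tilde X_{kj})\le4\delta$. The true decoder $D_U$ returns $A_U^j$ on both $X_{jk}$ and $X_{kj}$.

Let $u$ be the approximant of $D_U$. Apply Lemma 2 with the summands $\tilde A_T^j$ and $\tilde A_T^k$, which both have law $\hat\alpha_T$:
$$\big|\mathbb E\langle\tilde A_T^j,u(\tilde X_{jk})\rangle-\mathbb E\langle\tilde A_T^k,u(\tilde X_{kj})\rangle\big|\le KB\,\omega(\delta).$$
Since $u$ is $B$-Lipschitz, both values of $u$ are within $2B\delta+\eta$ of $A_U^j$ in $L^1$. As $\tilde A_T^k\perp A_U^j$, this gives $|\operatorname{cov}(\tilde A_T^j,A_U^j)|\le K\Delta$. By (6),
$$|\operatorname{cov}(\hat A_T^j,A_U^j)|\le K\Delta .$$

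**Step 3: The diagonal terms.** Two distinct patterns containing $j$ differ at some index $k$. Steps 1 and 2 therefore give $|\operatorname{cov}(A_T^j,\hat A_U^j)|\le K\Delta$ for all distinct $T,U\ni j$.

Independence of the true factors, followed by approximate reconstruction, yields
$$\operatorname{var}A_T^j=\operatorname{cov}(A_T^j,Z_j)=\operatorname{cov}(A_T^j,\hat A_T^j)+O(N\Delta).$$
Independence of the $\tilde A_V^j$ together with (6), followed by (1), yields
$$\operatorname{var}\hat A_T^j=\operatorname{cov}(\hat A_T^j,Z_j)+O(\delta)=\operatorname{cov}(A_T^j,\hat A_T^j)+O(N\Delta).$$
Adding the two equations gives $\operatorname{var}(\hat A_T^j-A_T^j)\le KN\Delta$.

Let $v_T$ be the mean of $\hat\alpha_T$ minus the mean of $\alpha_T$. By (6), the mean of $\hat A_T^j-A_T^j$ is within $\delta$ of $v_T$. This proves the first bound.

**Step 4: Lipschitz maps.** Each relevant map takes a value of norm at most one somewhere in the unit ball. Multiply it by a fixed smooth, compactly supported cutoff that equals one on the ball of radius $2$. The result has Sobolev $H^1$ norm at most $K_{d,L}$.

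Now convolve with a standard mollifier of radius $r\le1$. The uniform error on the unit ball is at most $Lr$. By the Cauchy–Schwarz inequality and Plancherel's theorem, the Barron norm is at most $K_{d,L}\,r^{-d/2}$. Choosing $r=\omega(\delta)^{2/(d+2)}$ in the first bound gives the second. ∎
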